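# Constrained Graph Exploration Along an Euler Tour

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duncan, Kobourov, and Kumar showed that a robot on a rope of length $(1+\alpha)r$ can explore an unknown connected graph $G=(V,E)$ of unknown radius $r$ in $O(|E|+|V|/\alpha)$ steps. Here $0<\alpha<1$, and the rope must be long enough to traverse every edge, which holds whenever $\alpha r\ge 1$. We give a short, self-contained proof with a simpler algorithm. The robot repeatedly goes to a closest node with an unexplored edge and follows the Euler tour of a single spanning tree for a short distance in both directions. Its starting points are far apart on the tour, so the length of the tour pays for all the trips. The argument also yields their bounds for treasure hunting, weighted graphs, and fuel-constrained robots.

**Key Words and Phrases:** Graph exploration, tethered robot, piecemeal search, Euler tour

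## 1. Introduction

A robot is placed at a node $s$ of an unknown graph and must traverse every edge. The *cost* of the exploration is the total distance walked. A *tethered* robot is attached to $s$ by a rope, which it pays out as it moves and recovers by undoing its moves in reverse order. A *fuel-constrained*, or *piecemeal*, robot can walk only a limited distance between visits to $s$. In both models the limit is tied to the *radius* $r$, the largest distance from $s$ to a node.

The usual searches do not meet these limits at linear cost. Depth-first search may need far more than $r$ units of rope, and a robot carrying out breadth-first search may walk a quadratic distance. Duncan et al. [2006] proved that a rope only a constant fraction longer than $r$ is nevertheless enough for linear cost. This article gives a simpler proof of their theorem.

**1.1. Previous Work.** Betke et al. [1995] introduced piecemeal exploration and achieved linear cost on special grid graphs. For general graphs, Awerbuch et al. [1999] obtained $O(|E|+|V|^{1+o(1)})$, and Awerbuch and Kobourov [1998] obtained $O(|E|+|V|\log^2|V|)$.

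The linear bound of Duncan et al. [2006] comes from their Closest First Exploration algorithm, `CFX`. It maintains a family of disjoint trees covering the frontier. Each phase prunes the closest tree, runs depth-bounded searches from its nodes, builds new trees, and merges those that intersect. The analysis carries a lower bound on tree sizes through these operations and bounds how many processed trees can contain a node. We know of no other proof for general graphs. Bouchard et al. [2023] adapt the pruned trees to treasure hunting. Devismes et al. [2025] show that cost $|E|+O(|V|)$ is unattainable under a fuel or distance constraint.

Several of our ingredients are old. Turning back when a new edge leads to a visited node is Trémaux's rule for mazes. Describing the Euler tour of a tree by cyclic orders at its nodes is standard [Tarjan and Vishkin 1985]. Frederickson et al. [1978] cut a known tour into pieces that are joined to a depot. Closest to our approach, Das et al. [2018] explore an unknown *tree* under a fuel constraint by covering successive pieces of its depth-first tour.

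**1.2. Our Results.** For $0<\alpha\le1$, we explore a finite connected unweighted graph of unknown radius at cost at most $2|E|+20|V|/\alpha$. The rope used is at most $(1+\alpha)r$, provided that some robot can explore the graph with a rope of that length. This gives the main theorem of Duncan et al. for both known and unknown radius (their Theorems 3.6 and 4.2). As in their article, optimality for fixed $\alpha$ follows from the trivial lower bound $|E|$.

The proviso on the rope holds whenever $\alpha r\geq1$. It cannot be dropped, since a triangle has radius 1 and needs a rope of length 2. Duncan et al. set such rounding aside, for example by taking $\alpha r/4$ to be an integer.

From `CFX` we keep two ideas: start each phase as close to $s$ as possible, and scale its reach to that distance. Lemma 3.2, the weighted rope estimate, and the idea of refueling by interruption also come from that article, and we prove them here. The new observation is that the robot can follow the Euler tour of its *final* discovery tree, in either direction, before that tree is known. All phases can then be compared on one fixed cycle. Pruning, merging, depth-bounded search, and the size invariant are replaced by one sum over the arcs of this cycle (Lemma 3.3).

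Section 2 fixes the notation. Section 3 proves the main theorem and applies it to treasure hunting. Section 4 treats weighted graphs and fuel constraints, and Section 5 lists open problems.

## 2. Preliminaries

Unless stated otherwise, $G=(V,E)$ is finite, connected, undirected, and unweighted, with $|V|\ge2$. We write $d_H$ for distance in a graph $H$, and we fix $0<\alpha\le 1$. The robot sees the edges at its current node but not where the unexplored ones lead. It recognizes visited nodes and traversed edges, which form the known graph $G^*$. A node is *complete* if all its edges have been traversed. Every other node, visited or not, is *incomplete*.

Even a robot with a map needs a rope of length at least
$$r_\Delta=\max_{xy\in E}\bigl(\min\{d_G(s,x),d_G(s,y)\}+1\bigr)\le r+1.$$

Let $T$ be a tree with at least one edge and a cyclic order on the edges at each node. Consider the following rule: having entered a node by an edge, leave by the next edge in the cyclic order (the same edge, at a leaf). This rule traces one closed walk that uses each edge once in each direction. Indeed, this is clear for a single edge, and attaching a leaf inserts a detour to that leaf and back. The walk is the *Euler tour* of $T$.

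We regard the tour as a cycle of $2|E(T)|$ *positions*. The position $(u,e)$ is the visit to $u$ that arrives by $e$. A *forward step* from $(u,e)$ crosses the successor $f=uw$ of $e$ at $u$ and ends at $(w,f)$. A *backward step* crosses $e=ux$ and ends at $(x,e')$, where $e'$ precedes $e$ at $x$.

## 3. Exploration of Unweighted Graphs

**3.1. Probes and Sweeps.** To *probe* an unexplored edge, the robot crosses it and immediately comes back. To *finish* a node, it probes the unexplored edges there until the node is complete. Unexplored edges are traversed in no other way.

If a probe reaches a node for the first time, the probed edge becomes a *tree edge*. Each new node is thus attached as a leaf, so the tree edges form a growing tree on the visited nodes. On first visiting a node, the robot fixes an arbitrary cyclic order of all its edges. The tree edges inherit this order.

A *sweep* starts from a position at a complete node and takes steps along tree edges, either all forward or all backward. It finishes each node on arrival, before consulting the order of the tree edges there.

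**Lemma 3.1.** *Every sweep follows the Euler tour of the final tree $T$.*

*Proof.* Whether an edge is a tree edge is settled when it is first traversed. The tree edges at a complete node are therefore exactly its edges in $T$. A sweep consults tree edges only at complete nodes. □

**3.2. The Algorithm.** The algorithm is shown in Figure 1. It does not use $r$.

```
TOUR(s, α)
1  while some visited node is incomplete
2     let v be such a node closest to s in G*, at distance d
3     walk to v along a shortest path in G*, and finish v
4     let p = (v, e), for any tree edge e at v
5     sweep ⌊αd/2⌋ steps forward from p, then retrace those steps
6     sweep ⌊αd/2⌋ steps backward from p, then retrace those steps
7     retrace the path from v to s
```

*Fig. 1. The exploration algorithm.*

An iteration is a *phase*, and $p$ is its *anchor*. The edge in line 4 exists: if $v\ne s$, then $v$ was discovered by a tree edge, and finishing $s$ discovers a neighbor.

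Each phase completes its node $v$, so the algorithm terminates and the anchors are distinct. At termination no visited node has an unexplored edge. Since $G$ is connected, it has then been fully explored, and $T$ spans it.

**3.3. Analysis.** We first show that the value $d$ in line 2 is a true distance. We then bound the sum of these values over all phases.

**Lemma 3.2.** *At the start of a phase, every incomplete node $x$ satisfies $d_G(s,x)\ge d$. In particular, $d=d_G(s,v)\le r$.*

*Proof.* Let $y$ be the first incomplete node on a shortest path from $s$ to $x$ in $G$. The edges before $y$ have all been traversed. Hence $y$ has been visited, and $d\le d_{G^*}(s,y)\le d_G(s,x)$. Taking $x=v$ gives $d\le d_G(s,v)\le d_{G^*}(s,v)=d$. □

Write $v_i$ and $d_i$ for the values of $v$ and $d$ in phase $i$.

**Lemma 3.3.** $\displaystyle\sum_i d_i\le(1+4/\alpha)(|V|-1)$.

*Proof.* If there is only one phase, the sum is $d_1=0$. Otherwise the anchors cut the Euler tour of $T$ into arcs. Consider an arc of length $g$ whose ends are the anchors of phases $i<j$.

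The node $v_j$ was still incomplete after phase $i$, so neither sweep of phase $i$ reached it. By Lemma 3.1, one of those sweeps was directed along this arc. Thus $g>\lfloor\alpha d_i/2\rfloor$, and since $g$ is an integer,
$$d_i\le 2g/\alpha .$$
The arc is also a walk between $v_i$ and $v_j$ in $G$, so Lemma 3.2 gives $d_j\le d_i+g$. Therefore
$$d_i+d_j\le(1+4/\alpha)\,g .$$
Sum this over all arcs. Each anchor is an end of two arcs, and the arc lengths add up to $2(|V|-1)$. □

**Theorem 3.4.** *Let $0<\alpha\le1$. Without knowing the radius $r$, `TOUR` explores any finite connected unweighted graph at cost at most $2|E|+20|V|/\alpha$. It uses a rope of length at most $(1+\alpha)r$ if $\alpha r\ge1$, and at most the unavoidable length $r_\Delta$ otherwise.*

*Proof.* Each edge is probed once, for a total cost of $2|E|$. The other moves of phase $i$ cost $2d_i+4\lfloor\alpha d_i/2\rfloor\le2(1+\alpha)d_i$. By Lemma 3.3, the cost is at most
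$$2|E|+2(1+\alpha)(1+4/\alpha)(|V|-1)\;\le\;2|E|+20|V|/\alpha. \tag{1}$$

All moves are undone in reverse order. At any moment, the rope covers at most the path to $v$, one sweep, and one probed edge. Its length is therefore at most $d+\lfloor\alpha d/2\rfloor+1$. If $\alpha r\ge1$, this is at most $(1+\alpha)r$, because $d\le r$ and $\lfloor x/2\rfloor+1\le x$ for all real $x\ge1$.

If $\alpha r<1$, the bound equals $d+1$. At the start of the phase $v$ has an unexplored edge, and by Lemma 3.2 both its ends are at distance at least $d$ from $s$. Hence $d+1\le r_\Delta$. □

This completes the proof of the main theorem. The simplification loses nothing in the constants: for $0<\alpha\le 1$, the left side of (1) is below the bound $2|E|+(4+16/\alpha)|V|$ derived for `CFX`.

**3.4. Treasure Hunting.** Suppose now that the robot stops on finding a node $t\neq s$ at unknown distance $D$ from $s$. The graph may be infinite, provided that all degrees are finite.

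**Corollary 3.5.** *Let $H$ be the subgraph induced by the nodes within distance $R=\lfloor(1+\alpha)D\rfloor$ of $s$. Then `TOUR` finds $t$ with a rope of length at most $R$, at cost at most $2|E(H)|+20|V(H)|/\alpha$.*

*Proof.* Until $t$ is found, its predecessor on a shortest path from $s$ is incomplete. Lemma 3.2 does not use finiteness, so it gives $d\le D-1$. Every node that the robot finishes is thus within distance $d+\lfloor\alpha d/2\rfloor\le R-1$ of $s$, and the rope length is at most $R$.

Such nodes have the same edges in $H$ as in $G$. Moreover, a node that is incomplete in $H$ is incomplete in $G$, so each choice in line 2 is also valid for $H$. The search is therefore an initial part of a run on the finite graph $H$, and Theorem 3.4 applies. □

## 4. Extension to Weighted Graphs

**4.1. The Tethered Robot.** Give each edge $e$ of the finite graph $G$ a length $\ell(e)\ge0$. Distances, rope, and cost are now measured by length. Let $\ell(E)$ and $\ell(T)$ denote total edge lengths, and put
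$$r_\Delta=\max_{e=xy\in E}\bigl(\min\{d_G(s,x),d_G(s,y)\}+\ell(e)\bigr)\ge r.$$

We make one change to `TOUR`. A sweep takes its next step if and only if the total length of its steps would remain strictly below $\rho=\alpha d/2$. Probes do not count toward this total.

**Theorem 4.1.** *Let $0<\alpha\le 1$. Without knowing $r$ or $r_\Delta$, the modified algorithm explores any finite connected graph with nonnegative edge lengths, using a rope of length at most $r_\Delta+\alpha r/2$. Its cost is at most $2\ell(E)+20\ell(T)/\alpha$, where $T$ is the spanning tree that it builds.*

*Proof.* The tree changes only finitely often, so it has a final value $T$, and Lemmas 3.1 and 3.2 hold as before. Every sweep ends. If $d=0$, it takes no step. If $d>0$, the tour has positive length, because $T$ contains a path from $s$ to $v$. The algorithm therefore terminates, having explored $G$.

In the proof of Lemma 3.3, a sweep of phase $i$ would cover the arc if $g<\alpha d_i/2$. So again $d_i\le2g/\alpha$. The arc lengths now add up to $2\ell(T)$, and the same summation gives
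$$\sum_i d_i\le(1+4/\alpha)\,\ell(T). \tag{2}$$
The probes cost $2\ell(E)$, and the other moves of phase $i$ cost at most $2(1+\alpha)d_i$. This proves the cost bound.

If an edge $e$ is probed during a phase, both its ends were incomplete when the phase began. By Lemma 3.2,
$$d+\ell(e)\le r_\Delta. \tag{3}$$
The rope length is at most $d+\rho$ between probes and at most $d+\rho+\ell(e)$ while probing $e$. Both are at most $r_\Delta+\alpha r/2$. □

Since $\ell(T)\le\ell(E)$, this implies Theorem 5.5 of Duncan et al. [2006], which has rope length $r_\Delta+\alpha r$ and cost $O(\ell(E)/\alpha)$. They ask whether the dependence on $\alpha$ can be confined to a term such as the length of a spanning tree. Theorem 4.1 does this, although $T$ need not be a minimum spanning tree.

**4.2. The Fuel-Constrained Robot.** We obtain a piecemeal search by inserting trips to $s$.

**Corollary 4.2.** *Let $0<\beta\le1$. A finite connected weighted graph of unknown radius can be explored with a tank of size $2(1+\beta)r_\Delta$ at cost $O(\ell(E)/\beta)$. If the graph is unweighted and $\beta r\ge1$, a tank of size $2(1+\beta)r$ suffices, at cost $O(|E|/\beta)$.*

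*Proof.* Run the algorithm of Theorem 4.1. Call each probe, sweep step, or retraced sweep step an *action*. Between actions, the robot knows a path to $s$ of length at most $d+\rho$. Divide the actions of each phase into consecutive batches, closing a batch as soon as its length is at least $\rho$. The last batch may be shorter. Between batches, the robot goes to $s$, refuels, and returns.

A step has length at most $\rho$, and by (3) a probe has length at most $2(r_\Delta-d)$. A batch thus has length at most $2\rho+2(r_\Delta-d)$. The fuel used between refuelings is at most
$$2(d+\rho)+2\rho+2(r_\Delta-d)\le 2r_\Delta+2\alpha r .$$

Each inserted trip costs at most $2(d+\rho)\le6\rho/\alpha$ and follows a batch of length at least $\rho$. By (2), all actions together have length at most $2\ell(E)+2\alpha\sum_i d_i\le12\,\ell(E)$. The inserted trips therefore add $O(\ell(E)/\alpha)$ to the cost.

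For the first claim, take $\alpha=\beta$. For the second, take $\alpha=\beta/4$. The fuel used between refuelings is then an integer, and $r_\Delta\le r+1$, so it is at most $2r+2+\lfloor\beta r/2\rfloor\le 2r+1+\beta r\le2(1+\beta)r$. □

## 5. Conclusion and Open Problems

Linear-cost tethered exploration follows from spacing the starting points of the phases along the Euler tour of one spanning tree. The argument leaves two questions of Duncan et al. [2006] unanswered.

- Is linear cost possible on unweighted graphs with a rope of length $r+o(r)$?
- Can the term $\ell(T)$ in Theorem 4.1 be replaced by the length of a minimum spanning tree, perhaps with a different algorithm and larger constants?
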